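\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[a4paper,margin=2cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\head}[1]{\par\medskip{\sc #1.}}

\begin{document}

\title{Max-compound Cox processes:\\ two-sided estimates of the rate of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
{\bf Abstract:} We study the uniform distance, minimized over linear normalizations, between the distribution of a max-compound Cox process and the power mixture $\E H_\tau^\Lambda$ of an extreme value law, where $\Lambda>0$. When the leading variable is a multiple of $\Lambda$, this distance has the same order as an explicit weighted supremum of the errors for Poisson samples, with constants that do not depend on the distribution of the observations. The assumptions are a Cs\"org\H{o}--R\'ev\'esz condition on the Laplace transform of $\Lambda$ and a non-resonance condition linking $\Lambda$ with $\tau$. The latter is necessary if $\tau\ne-1$. A general leading process brings a second error, which may cancel the first. Under the same assumptions, the sum of the two errors, minimized over the scale, is the exact order when one normalization has to serve an interval of constant multiples of the leading process.
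}

\section{Introduction}

A max-compound Cox process records the largest observation brought by a doubly stochastic Poisson flow up to a given time. Its one-dimensional distributions are those of maxima of a random number of independent observations. The limit theory of such maxima goes back to \cite{Berman,BN}; see also \cite{Galambos}. For Cox flows it was developed by Korolev, Sokolov and Gorshenin \cite{KSG1,KSG3}.

For a non-random sample size the rate of convergence has been studied in detail \cite{Hall,Smith,FM,HR}. In particular, de Haan and Resnick \cite{HR} found uniform rates under second-order regular variation, and Falk and Marohn \cite{FM} proved converse results that recover the tail behavior from the rate. For a random sample size, non-uniform upper bounds were given by Aksomaitis \cite{Aks} and, for Cox flows, in the main result of \cite{KSG3}, Theorem 8. More recently, Buhai \cite{Buhai} obtained a second-order expansion for mixed Poisson samples with a mixing variable of mean one, and Herrmann, Hofert and Ne\v{s}lehov\'a \cite{HHN} transferred uniform rates from independent to certain dependent sequences. Our aim is to replace Theorem 8 of \cite{KSG3} by estimates that are uniform and two-sided, and that need no assumption on the distribution of the observations. We are not aware of earlier estimates of this kind.

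Section 2 contains the main transfer theorem for rates, which concerns leading variables proportional to the limit mixing variable. Section 3 deals with arbitrary leading processes. We first fix the notation and describe the results.

Let $X_1,X_2,\ldots$ be independent random variables (r.v.'s) with a common distribution function (d.f.) $F(x)=\Prob(X_1<x)$, and put $\bar F=1-F$. Let $N_1$ be a standard Poisson process. Let $\Lambda(t)$, $t\ge0$, be a finite, nondecreasing, right-continuous process with $\Lambda(0)=0$. The sequence and the two processes are independent.

\head{Definition 1} Put $N(t)=N_1(\Lambda(t))$. The process $M(t)=\max_{k\le N(t)}X_k$, where $\max\emptyset=-\infty$, is the {\it max-compound Cox process} led by $\Lambda(t)$.

\medskip

Thus $\Prob(M(t)<y)=\E e^{-\Lambda(t)\bar F(y)}$. Fix $\tau\in\R$ and write the extreme value d.f. as $H_\tau=e^{-w}$. Here $w(x)=(1+\tau x)^{-1/\tau}$ on $I=\{x:1+\tau x>0\}$, while $w=\infty$ to the left of $I$ and $w=0$ to the right of $I$. The inverse of $w$ on $I$ is $q(z)=(z^{-\tau}-1)/\tau$. For $\tau=0$ these functions are $e^{-x}$ and $-\log z$. Fix also an r.v. $\Lambda$ with $0<\Lambda<\infty$ a.s., and put
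$$
\varphi(z)=\E e^{-z\Lambda},\qquad \psi=-\varphi',\qquad H(x)=\E H_\tau^\Lambda(x)=\varphi(w(x)).
$$
If $F$ is max-attracted to $H_\tau$ and $\Lambda(t)/d(t)$ converges in law to $\Lambda$ with $d(t)\to\infty$, then $H$ is the limit d.f. of the normalized $M(t)$ \cite{KSG1}.

For $a\in\R$ and $b,d>0$ put $z_t(x)=d\bar F(a+bx)$ and $r_t(x)=z_t(x)-w(x)$. When $H_\tau(x)>0$, Theorem 8 of \cite{KSG3} bounds $|\Prob(M(t)<a+bx)-H(x)|$ by
\begin{multline}\label{old}
\sum_{i=1}^{n}B_{i,n}(\vartheta)|r_t(x)|^i\,\E\big[\Lambda^iH_\tau^\Lambda(x)\big]
+\Prob\Big(\Lambda>\frac{\vartheta}{|r_t(x)|}\Big)\\
+z_t(x)\int_0^\infty\big|\Prob(\Lambda(t)<\lambda d)-\Prob(\Lambda<\lambda)\big|e^{-\lambda z_t(x)}\,d\lambda ,
\end{multline}
with any $n\ge1$, $\vartheta\in(0,1)$ and explicit $B_{i,n}(\vartheta)>0$. This bound gives no uniform rate: since $z_t\le d$, its second term tends to one as $H_\tau(x)\downarrow0$. Even at a fixed $x$, each of the last two terms can have the wrong order (Remark 2 and Example 2). We work with the best normalization and the following quantities.

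\head{Definition 2} With all infima taken over $a\in\R$ and $b>0$, put
\begin{align*}
\Delta_t&=\inf_{a,b}\sup_x\big|\Prob(M(t)<a+bx)-H(x)\big|,&
D(d)&=\inf_{a,b}\sup_x\big|\varphi\big(d\bar F(a+bx)\big)-H(x)\big|,\\
\delta(\lambda)&=\inf_{a,b}\sup_x\big|e^{-\lambda\bar F(a+bx)}-H_\tau(x)\big|,&
\varepsilon_t(d)&=\sup_{z\ge0}\big|\E e^{-z\Lambda(t)/d}-\varphi(z)\big|.
\end{align*}

So $D(d)$ is the value of $\Delta_t$ when $\Lambda(t)=d\Lambda$, and in general
\begin{equation}\label{tri}
|\Delta_t-D(d)|\le\varepsilon_t(d),\qquad d>0.
\end{equation}
The number $\delta(\lambda)\ge e^{-\lambda}$ is the best accuracy for a Poisson sample of mean size $\lambda$. It is essentially the classical error. Indeed, $0\le e^{-ny}-(1-y)^n\le1/n$ on $[0,1]$, so $\delta(n)$ is within $1/n$ of $\inf_{a,b}\sup_x|F^n(a+bx)-H_\tau(x)|$. Since $H_\tau^s$ and $H_\tau$ are of the same type,
\begin{equation}\label{type}
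\delta(sd)=\inf_{a,b}\sup_x\big|e^{-sd\bar F(a+bx)}-e^{-sw(x)}\big|,
\qquad\text{and hence}\quad \delta(sd)\le s\delta(d)\ \text{ for } s\ge1.
\end{equation}

Section 3 of \cite{KSG3} (the `transfer theorems' section) carries the classical bounds over to binomial and Poisson sample sizes, and stops at the mixed Poisson case. We make this last step by means of
$$
S(d)=\sup_{s>0}\omega(s)\delta(sd),\qquad\text{where}\quad \omega(s)=\frac1s\inf_{z>0}e^{sz}\psi(z).
$$
Two conditions are used, and neither involves $F$. The first is a regularity condition:
\begin{equation}\tag{R}
\kappa=\sup_{z>0}\frac{\varphi(z)(1-\varphi(z))\varphi''(z)}{\psi^2(z)}<\infty .
\end{equation}
The second, which we call {\it non-resonance}, is that for some $K\ge1$ and all $x<y$ in $I$
\begin{equation}\tag{N}
\int_x^y\frac{dv}{H(v)(1-H(v))}\le K\Big(\frac1{H'(x)}+\frac1{H'(y)}\Big).
\end{equation}
Gamma, inverse Gaussian and positive stable laws satisfy (R), and each of them satisfies (N) for all but at most two values of $\tau$ (Remark 1).

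Theorem 1 states that under (R) and (N)
$$
S(d)\le D(d)\le C\,S(d)\qquad\text{for every } F \text{ and every } d>0,
$$
and that for $\tau\ne-1$ this cannot hold without (N). Together with (\ref{tri}) it gives $\Delta_t\le CS(d)+\varepsilon_t(d)$. The two errors can cancel, so their sum is not always the order of $\Delta_t$. Theorem 2 shows, under the same conditions, that $\inf_d[S(d)+\varepsilon_t(d)]$ is the exact order as soon as one normalization must serve all the leading processes $\theta\Lambda(t)$, $1\le\theta\le\theta_0$, with any fixed $\theta_0>1$.

Some ingredients are borrowed. Condition (R) is the condition of Cs\"org\H{o} and R\'ev\'esz \cite{CR} from the theory of quantile processes, imposed on the d.f. $1-\varphi$. Condition (N) resembles Muckenhoupt's criterion for Hardy's inequality \cite{Muck}. The weight $\omega$ is a Chernoff bound. Comparing norming constants along a sequence of scales is a standard device in regular variation \cite{BGT}, and reading the tail from the accuracy at all sample sizes is in the spirit of \cite{FM}.

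Unless otherwise stated, $C$ and $c$, with or without indices, are positive constants depending only on $\tau$ and the law of $\Lambda$. The relation $f\asymp g$ means $cg\le f\le Cg$.

\section{A two-sided transfer theorem for the rate of convergence}

We begin with the properties of the weight.

\head{Lemma 1} {\it For all $s,z>0$ we have $\omega(s)se^{-sz}\le\psi(z)$, with equality if $s=\varphi''(z)/\psi(z)$. Consequently,
\begin{equation}\label{minor}
\omega(s)\,|e^{-sz_1}-e^{-sz_2}|\le|\varphi(z_1)-\varphi(z_2)|,\qquad z_1,z_2\in[0,\infty].
\end{equation}
Moreover, $s^{-1}\E[\Lambda;\Lambda\le s]\le\omega(s)\le es^{-1}\psi(1/s)$. In particular, $S(d)>0$.}

\head{Proof} The first inequality is the definition of $\omega$, and (\ref{minor}) follows by integration. The function $v\mapsto sv+\log\psi(v)$ is convex, and for $s=\varphi''(z)/\psi(z)$ its derivative vanishes at $z$. This gives the equality. Finally, $e^{sz}\psi(z)\ge\E[\Lambda;\Lambda\le s]$ for all $z$, and the upper bound comes from $z=1/s$. \qed

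\medskip

It is convenient to parametrize the limit law by the logistic function. For $u\in\R$ put
$$
p(u)=\frac1{1+e^u},\qquad m=-p'=p(1-p),\qquad Z(u)=\varphi^{-1}(p(u)),\qquad Q(u)=q(Z(u)).
$$
Then $e^{-|u|}/4\le m(u)\le e^{-|u|}$. The function $Z$ increases from $0$ to $\infty$, and $Z'=m/\psi(Z)$. The function $Q$ is a decreasing map of $\R$ onto $I$, and $H(Q(u))=p(u)$. For any nondecreasing $G:\R\to[0,1]$,
\begin{equation}\label{supu}
\sup_x|G(x)-H(x)|=\sup_u|G(Q(u))-p(u)|.
\end{equation}
Put also
$$
\ell=\frac{Z'}{Z},\qquad \rho=\frac1{H'(Q)}=\frac{|Q'|}{m}=\frac{Z^{-\tau}\ell}{m}.
$$
In these terms (N) reads
\begin{equation}\label{Nu}
\int_u^v\rho(y)\,dy\le K\big(\rho(u)+\rho(v)\big),\qquad u<v.
\end{equation}

\head{Lemma 2} {\it Assume {\rm(R)} and put $k=\kappa+1$. Then $\ell\le k$, and the logarithms of $m$, $Z$, $Z'$, $\ell$, $|Q'|$ and $\rho$ are Lipschitz on $\R$. Moreover,}
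\begin{equation}\label{ell}
\ell(v)\le C(1+|u-v|)\,\ell(u)\qquad\text{\it for $v$ between $0$ and $u$.}
\end{equation}

\head{Proof} We have $|m'/m|\le1$ and $(\log Z')'=m'/m+m\varphi''(Z)/\psi^2(Z)$, so $|(\log Z')'|\le k$. Hence $Z(u)=\int_{-\infty}^uZ'\ge Z'(u)/k$, that is, $(\log Z)'=\ell\le k$. The other three functions are products of powers of $m$, $Z$ and $Z'$.

Concavity of $1-\varphi$ gives $z\psi(z)\le1-\varphi(z)$. Therefore $\ell\ge p\ge1/2$ on $(-\infty,0]$, which proves (\ref{ell}) for $u\le0$. Now let $0\le v\le u$. Since $\log\varphi$ is convex, $\psi/\varphi$ does not increase, and so $(z\psi/\varphi)'\le-(\log\varphi)'$. At $z=Z(u)$ the function $z\psi/\varphi$ equals $(1-p(u))/\ell(u)$. Integrating from $Z(v)$ to $Z(u)$, we get
$$
\frac1{2\ell(u)}\le\frac1{\ell(v)}+\log\frac{p(v)}{p(u)}\le\frac1{\ell(v)}+u-v .
$$
Multiply by $\ell(v)$ and use $\ell(v)\le k$. \qed

\medskip

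The next lemma makes (N) easy to check.

\head{Lemma 3} {\it Assume {\rm(R)}. Suppose that $\tau$ is not a limit point of $z\psi(z)/\varphi(z)$ as $z\to\infty$, and that $-\tau$ is not a limit point of $z\psi(z)/(1-\varphi(z))$ as $z\to0$. Then {\rm(N)} holds. All these limit points are positive, so {\rm(R)} implies {\rm(N)} for $\tau=0$.}

\head{Proof} The limit points in question are those of $1/\ell(u)\ge1/k$ as $u\to\infty$ and as $u\to-\infty$, respectively. We have $\rho(u)\asymp\ell(u)\exp\{|u|-\tau\log Z(u)\}$. The derivative of the exponent with respect to $|u|$ is $1-\tau\ell(u)\operatorname{sgn}u$. By the hypothesis and continuity, on each half-line it is eventually of one sign and bounded away from zero.

Let $v$ lie between $0$ and $u$. If the sign is positive, (\ref{ell}) gives $\rho(v)\le Ce^{-c|u-v|}\rho(u)$. If it is negative, then eventually $1/|\tau|\le\ell\le k$, so that $\rho(u)\le Ce^{-c|u-v|}\rho(v)$. The second case occurs on at most one half-line. Hence, for arbitrary $u\le y\le v$,
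$$
\rho(y)\le C\big[\rho(u)e^{-c(y-u)}+\rho(v)e^{-c(v-y)}\big],
$$
and (\ref{Nu}) follows. \qed

\head{Remark 1} Let $\varphi$ vary regularly at infinity with index $-\alpha<0$, and let $1-\varphi$ vary regularly at zero with index $\beta\in(0,1]$. The latter holds with $\beta=1$ whenever $\E\Lambda<\infty$. By the monotone density theorem \cite{BGT}, the two ratios in Lemma 3 tend to $\alpha$ and $\beta$. Also $z\varphi''(z)\le2\psi(z/2)\le C\psi(z)$. Thus (R) holds, and (N) holds for $\tau\notin\{\alpha,-\beta\}$. The same conclusion, with $\alpha=\infty$, is true for $\varphi(z)=\exp\{-z^\beta\}$ and for inverse Gaussian laws, because there $\varphi\varphi''/\psi^2\to1$ and $z\psi/\varphi\to\infty$ at infinity.

\head{Lemma 4} {\it Let $U:\R\to[-\infty,\infty]$ be nondecreasing and let $\eta>0$. If $|U(u)-u|\le\eta e^{|u|}$ whenever $\eta e^{|u|}\le1$, then $\sup_u|p(U(u))-p(u)|\le4\eta$.}

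\head{Proof} We may assume $\eta<1$. Put $L=\log(1/\eta)$. For $|u|\le L$ the difference is at most $\eta e^{|u|}e^{1-|u|}=e\eta$. For $u>L$ both terms lie in $[0,p(L)+e\eta]\subset[0,4\eta]$ by monotonicity. The case $u<-L$ is symmetric. \qed

\head{Theorem 1} {\it {\rm(i)} For every $\Lambda>0$, $\tau$, $F$ and $d>0$ we have $D(d)\ge S(d)$.

{\rm(ii)} Assume {\rm(R)}. Assume also that either {\rm(N)} holds, or $\tau=-1$ and $\E\Lambda<\infty$. Then there is $C$, depending only on $\tau$ and the law of $\Lambda$, such that
\begin{equation}\label{main}
D(d)\le C\,S(d)\qquad\text{for all d.f.'s $F$ and all $d>0$.}
\end{equation}

{\rm(iii)} Conversely, if $\tau\ne-1$ and $(\ref{main})$ holds, then {\rm(N)} holds.}

\head{Proof} Part (i) follows from (\ref{type}) and (\ref{minor}).

The difficulty in (ii) is that each $\delta(sd)$ comes with its own normalization. We show that each of these is accurate on a certain range of quantiles, and then glue them into one. The dependence on $K$ will be displayed, so the constants below are free of $K$.

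Put $\eta=2S(d)$ and $\eta_j=\eta e^{|j|}$. Let $c_0$ be a sufficiently small constant. If $\eta>c_0$ there is nothing to prove, since $D\le1$. Otherwise let $J\ge0$ be the largest integer with $\eta_J\le c_0$. Put
$$
T(y)=Z^{-1}(d\bar F(y))\in[-\infty,\infty).
$$
This function does not increase, and $\varphi(d\bar F(y))=p(T(y))$.

{\it Step 1. Local normalizations.} For an integer $j$ with $|j|\le J$ put $s_j=\varphi''(Z(j))/\psi(Z(j))$. Since $\omega(s_j)\delta(s_jd)<\eta$, by (\ref{type}) there is a map $A_jx=a_j+b_jx$, $b_j>0$, such that
$$
\omega(s_j)\big|e^{-s_jd\bar F(A_jx)}-e^{-s_jw(x)}\big|\le\eta,\qquad x\in\R.
$$
Take $x=Q(u)$ and use the equality case of Lemma 1. The inequality becomes
$$
\Big|\int_u^{T(A_jQ(u))}g_j(v)\,dv\Big|\le\eta,\qquad
g_j(v)=m(j)\,\frac{Z'(v)}{Z'(j)}\,e^{-s_j(Z(v)-Z(j))}.
$$
Condition (R) says that $s_jZ'(j)\le\kappa$. So by Lemma 2, $g_j\ge ce^{-|j|}$ on $[j-4,j+4]$. For $|u-j|\le3$ this gives $c\min\{1,|T(A_jQ(u))-u|\}\le\eta_j$. If $c_0$ is small, it follows that
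\begin{equation}\label{local}
|T(A_jQ(u))-u|\le C_1\eta_j,\qquad |u-j|\le3 .
\end{equation}
If $\E\Lambda<\infty$, then $g_0(v)\ge cZ'(v)\ge cm(v)/\E\Lambda$ for all $v\le4$. In that case the same argument proves (\ref{local}) for all $-J\le j<0$ with $A_j=A_0$, and we make this choice.

{\it Step 2. Comparison of neighbors.} Let $-J\le j<J$, $u\in\{j,j+1\}$ and $\gamma=5C_1\eta_j$. We may assume $\gamma\le1$. As $\eta_{j+1}\le e\eta_j$, (\ref{local}) gives
$$
T(A_jQ(u-\gamma))<T(A_{j+1}Q(u))<T(A_jQ(u+\gamma)).
$$
By monotonicity of $T$, the point $A_{j+1}Q(u)$ lies between $A_jQ(u+\gamma)$ and $A_jQ(u-\gamma)$. By Lemma 2,
\begin{equation}\label{neigh}
|A_{j+1}Q(u)-A_jQ(u)|\le Cb_j\eta_j|Q'(j)|,\qquad u=j,\ j+1.
\end{equation}
Since $Q(j)-Q(j+1)\ge c|Q'(j)|$, these two estimates imply $|b_{j+1}/b_j-1|\le C\eta_j$. The numbers $\eta_j\le c_0$ grow geometrically in $|j|$. Hence, for small $c_0$,
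$$
|b_j/b_0-1|\le C\eta_j\le1/2,\qquad |j|\le J.
$$
Put $\mu_j=A_jQ(j)-b_0Q(j)$ and note that $\eta_j|Q'(j)|\asymp\eta\rho(j)$. For $|u-j|\le1$,
\begin{equation}\label{mu}
|A_jQ(u)-b_0Q(u)-\mu_j|=|b_j-b_0|\,|Q(u)-Q(j)|\le Cb_0\eta\rho(j).
\end{equation}
Relations (\ref{neigh}) and (\ref{mu}) with $u=j+1$ give $|\mu_{j+1}-\mu_j|\le Cb_0\eta\rho(j)$. Summing, we obtain
\begin{equation}\label{drift}
|\mu_j-\mu_i|\le C_2b_0\eta\int_i^j\rho(y)\,dy,\qquad -J\le i\le j\le J .
\end{equation}

{\it Step 3. A common normalization.} Assume (N). By (\ref{Nu}) and (\ref{drift}), the closed intervals with centers $\mu_j$ and radii $C_2Kb_0\eta\rho(j)$ meet pairwise. Therefore they have a common point $a$:
\begin{equation}\label{center}
|\mu_j-a|\le CKb_0\eta\rho(j),\qquad |j|\le J .
\end{equation}
Assume instead that $\tau=-1$ and $\E\Lambda<\infty$. Then $\mu_j=\mu_0$ for $j\le0$. Also $\rho=Z\ell/m$ with $Z$ increasing, so (\ref{ell}) gives $\int_0^j\rho\le C\rho(j)$ for $j>0$. Thus (\ref{center}) holds with $a=\mu_0$ and $K=1$.

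Put $Ax=a+b_0x$. Let $K\eta e^{|u|}\le c_1$, where $c_1\le c_0$ is small. Take an integer $j$ with $|u-j|\le1$ and $|j|\le|u|$, so that $|j|\le J$. By (\ref{mu}) and (\ref{center}),
$$
|AQ(u)-A_jQ(u)|\le CKb_j\eta_j|Q'(j)|.
$$
By Lemma 2, $AQ(u)$ then lies between $A_jQ(u+\gamma)$ and $A_jQ(u-\gamma)$ with $\gamma=C_3K\eta_j\le1$. Now (\ref{local}) yields
$$
|T(AQ(u))-u|\le\gamma+C_1\eta_j\le CK\eta e^{|u|}.
$$
Apply Lemma 4 to $U(u)=T(AQ(u))$, with $\max\{C,1/c_1\}K\eta$ in place of $\eta$. By (\ref{supu}), $D(d)\le CK\eta$. This proves (ii). Note that (\ref{Nu}) was used only on $[-J,J]$.

{\it Step 4. Proof of\/ {\rm(iii)}.} Fix $x_1<x_2$ in $I$. No constant in this step depends on $x_1$ or $x_2$. For $\eta>0$ put
$$
g(x)=\int_{[x_1,x_2]\cap(-\infty,x]}\frac{dv}{H(v)(1-H(v))},\qquad V(x)=x+\eta g(x).
$$
Choose $d$ with $\varphi(d)\le\eta$, and define the d.f. $F$ by $d\bar F(V(x))=\min\{w(x),d\}$. We first show that $S(d)\le C\eta$.

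Fix $s>0$. The d.f. $G=H_\tau^s$ is unimodal. Its mode $x_*$ is $q((1+\tau)/s)$ if $\tau>-1$, and $-1/\tau$ if $\tau<-1$. In (\ref{type}) take $b=1$ and $a=\eta g(x_*)$. We must then compare $e^{-s\min\{w(x),d\}}$ with $G\big(x+\eta(g(x)-g(x_*))\big)$.

The first quantity differs from $G(x)$ by at most $e^{-sd}$, and $\omega(s)e^{-sd}\le\varphi(d)\le\eta$. In the second, the argument is moved away from the mode. So it equals $G(x)$ for $x\notin I$, and differs from $G(x)$ by at most $\eta G'(x)|g(x)-g(x_*)|$ for $x\in I$. By (\ref{minor}), $H\ge\omega(s)G$ and $1-H\ge\omega(s)(1-G)$. Since $\frac1{H(1-H)}=\frac1H+\frac1{1-H}$, with $y=sw(x)$ we get
$$
\omega(s)G'(x)|g(x)-g(x_*)|\le G'(x)\Big|\int_{x_*}^x\frac{dv}{G(v)(1-G(v))}\Big|
=y^{1+\tau}e^{-y}\Big|\int_{(1+\tau)_+}^{y}\frac{e^v\,dv}{v^{1+\tau}(1-e^{-v})}\Big|.
$$
The last function is continuous on $(0,\infty)$. It tends to $1$ at infinity and to $1/|1+\tau|$ at zero, so it is bounded. Hence $S(d)\le C\eta$.

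By (\ref{main}) and $\varphi(d)\le\eta$, there are $a_\eta$ and $b_\eta>0$ with $\sup_x|H(a_\eta+b_\eta V(x))-H(x)|\le C_4\eta$. Therefore
\begin{equation}\label{lin}
\limsup_{\eta\to0}\eta^{-1}\big|a_\eta+b_\eta(x+\eta g(x))-x\big|\le C_4/H'(x),\qquad x\in I .
\end{equation}
Use (\ref{lin}) at two points of $I$ chosen once and for all. The increment of $g$ between them is bounded by a constant, so $\limsup\eta^{-1}|b_\eta-1|\le C_5$. Using (\ref{lin}) at $x_1$ and $x_2$, we now get
$$
g(x_2)-g(x_1)\le C_4\Big(\frac1{H'(x_1)}+\frac1{H'(x_2)}\Big)+C_5(x_2-x_1).
$$
Choose a compact interval $I_0\subset I$ outside which $H(1-H)\le1/(2C_5)$. Then
$$
C_5(x_2-x_1)\le\tfrac12\big(g(x_2)-g(x_1)\big)+C_5\big|I_0\cap[x_1,x_2]\big|.
$$
Finally, $H'=w^{1+\tau}\psi(w)\le w^\tau$, that is, $1/H'(x)\ge1+\tau x$. So if $[x_1,x_2]$ meets $I_0$, then $1/H'(x_1)+1/H'(x_2)\ge\min_{x\in I_0}(1+\tau x)>0$. The last term is thus at most $C(1/H'(x_1)+1/H'(x_2))$, and (N) follows. \qed

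\medskip

For negative binomial samples the result takes a simple form.

\head{Corollary 1} {\it Let $\Lambda(t)=t\Lambda$, where $\varphi(z)=(1+z)^{-r}$ with $r>0$, and put
$$
S_r(t)=\sup_{0<\lambda\le t}(\lambda/t)^r\delta(\lambda).
$$
For every $F$ and $t>0$, with constants depending only on $r$ and $\tau$,}
$$
\Delta_t\asymp S_r(t)\quad\text{\it if }\tau\ne r,\qquad\qquad
cS_r(t)\le\Delta_t\le CS_r(t)\log\frac{e}{S_r(t)}\quad\text{\it if }\tau=r .
$$

\head{Proof} Direct minimization gives $\omega(s)=r(r+1)^{-r-1}e^{r+1-s}s^r$ for $s\le r+1$, and $\omega(s)=r/s$ for $s\ge r+1$. Thus $\omega(s)\asymp\min\{s^r,1/s\}$, and $S(t)\asymp S_r(t)$ by (\ref{type}). For $\tau\ne r$ apply Theorem 1 and Remark 1; the value $\tau=-1$ is covered because $\E\Lambda<\infty$.

For $\tau=r$ we have $\rho=(1+1/Z)^{r+1}/r$. Hence $\rho(u)\asymp1$ for $u\ge0$ and $\rho(u)\asymp e^{(r+1)|u|}$ for $u\le0$. So (\ref{Nu}) holds on $[-J,J]$ with $K=C(1+J)\le C\log(e/S_r(t))$, and Steps 1--3 give the upper bound. \qed

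\medskip

In particular, $\Delta_t\ge ct^{-r}$ for $t\ge1$. This shows that the uniform rate $O(1/t)$ stated in Example 1 of \cite{KSG3} requires $r\ge1$. The next example shows that the logarithm in Corollary 1 is attained.

\head{Example 1} In Corollary 1 let $\tau=r$ and $X_1=\xi^{-\tau}-\log\xi$, where $\xi$ is uniform on $(0,1)$. For $0<z\le\lambda$, the solution $y$ of $\lambda\bar F(y)=z$ is, after a linear normalization,
$$
V(z)=q(z)-\eta\log z,\qquad \eta=\lambda^{-\tau}/\tau .
$$
For large $\lambda$ and $z\le\log(1/\eta)$,
$$
w(V(z))=z(1-\tau\eta z^\tau\log z)^{-1/\tau}=z+O(\eta z^{1+\tau}|\log z|),
$$
so $|H_\tau(V(z))-e^{-z}|\le C\eta$. To the left of this range both d.f.'s are $O(\eta)$. Thus $\delta(\lambda)\le C\lambda^{-\tau}$, and $S_r(t)\asymp t^{-\tau}$ for $t\ge1$.

Now let $\lambda=t\to\infty$. There are $a$ and $b>0$ with $|H(a+bV(z))-H(q(z))|\le2\Delta_t$ for $z\le t$. By Corollary 1, $\Delta_t=O(\eta\log t)$. For $1\le z\le\sqrt t$ we have $H(q(z))\ge c\sqrt\eta$, and $H'\ge c$ on $(-1/\tau,1]$. Hence $|a+bV(z)-q(z)|\le C\Delta_t$ for these $z$. The values $z=1$ and $z=2$ give $|a|+|b-1|\le C(\Delta_t+\eta)$. Since $q$ is bounded on $[1,\infty)$, the value $z=\sqrt t$ then gives $\eta\log t\le C(\Delta_t+\eta)$. Therefore $\Delta_t\asymp t^{-\tau}\log t$.

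\medskip

By comparison, Theorem 1 also applies to mixing laws that need not satisfy (R) or (N).

\head{Corollary 2} {\it Let $\E\Lambda^{-\alpha}+\E\Lambda^\beta<\infty$ for some $\alpha>0$ and $\beta\in(0,1]$. If $\tau\notin\{\alpha,-\beta\}$, then for every $F$ and $d$
$$
D(d)\le C\sup_{s>0}\min\{s^\alpha,s^{-\beta}\}\,\delta(sd),
$$
where $C$ may depend on $\alpha$ and $\beta$. For any $\tau$, if $\delta$ has the order of a regularly varying function of index $-\nu$ with $0\le\nu<\alpha$, then $D(d)\asymp\delta(d)$ as $d\to\infty$, with constants that may also depend on $F$.}

\head{Proof} Consider the Laplace transform $\tilde\varphi(z)=(1+z^\beta)^{-\alpha/\beta}$, and mark the associated objects by a tilde. The moment conditions give $\psi(z)\le C\min\{z^{\beta-1},z^{-\alpha-1}\}\asymp\tilde\psi(z)$, so $D\le C\tilde D$. By Remark 1, Theorem 1 applies to $\tilde\varphi$. By Lemma 1, $\tilde\omega(s)\le C\min\{s^\alpha,s^{-\beta}\}$. This proves the first claim.

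For the second, decrease $\alpha$ and $\beta$ slightly so that $\tau\notin\{\alpha,-\beta\}$ and still $\nu<\alpha$. Potter's bounds \cite{BGT} give $\lambda_0$ such that $\delta(sd)\le C\max\{s^{-\alpha},s^\beta\}\delta(d)$ for $d,sd\ge\lambda_0$. The values $s<\lambda_0/d$ contribute $O(d^{-\alpha})=o(\delta(d))$. For the lower bound use Theorem 1(i) with a fixed $s$ such that $\omega(s)>0$. \qed

\head{Remark 2} For normal observations and $\tau=0$, Hall \cite{Hall} proved that the best uniform error for sample size $n$ has exact order $1/\log n$. Hence $\delta(\lambda)\asymp1/\log\lambda$ as $\lambda\to\infty$. By Corollary 2, $D(d)\asymp1/\log d$ as $d\to\infty$ whenever $\Lambda$ has a finite moment of some positive and of some negative order. This covers stable $\Lambda$ of index $\beta<1$. For such $\Lambda$ the second term of (\ref{old}) has order $|r_t(x)|^\beta$, which is $(\log d)^{-\beta}$ wherever $|r_t(x)|\asymp1/\log d$.

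\section{Two-sided convergence rate estimates for general leading processes}

Theorem 1 and (\ref{tri}) give a uniform counterpart of (\ref{old}).

\head{Corollary 3} {\it Under the assumptions of Theorem {\rm1(ii)}, for every $F$, every leading process and all $t,d>0$,
$$
S(d)-\varepsilon_t(d)\le\Delta_t\le CS(d)+\varepsilon_t(d).
$$
In particular, $\Delta_t\asymp S(d)$ whenever $\varepsilon_t(d)\le S(d)/2$.}

\medskip

Integration by parts shows that $\varepsilon_t(d)$ is at most the last term of (\ref{old}), maximized over the value of $z_t(x)>0$. It can be much smaller. For a degenerate limit its order is found by an elementary computation.

\head{Lemma 5} {\it Let $\Lambda=1$ and $Y=\min\{\Lambda(t)/d-1,\,1\}$. Then $\varepsilon_t(d)\asymp|\E Y|+\E Y^2$, with absolute constants.}

\head{Proof} Put $\xi=\Lambda(t)/d$. Uniformly in $z\ge0$,
\begin{equation}\label{taylor}
|e^{-z\xi}-e^{-z}+ze^{-z}Y|\le CY^2 .
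\end{equation}
For $|Y|\le1/2$ this is Taylor's formula, and otherwise the left-hand side is at most $2$. The upper bound follows. Conversely,
$$
e^{-4}\E Y^2\le\E(e^{-\xi}-e^{-1})^2=(\E e^{-2\xi}-e^{-2})-2e^{-1}(\E e^{-\xi}-e^{-1})\le2\varepsilon_t(d).
$$
Then (\ref{taylor}) with $z=1$ gives $|\E Y|\le C\varepsilon_t(d)$. \qed

\head{Example 2} Let $\Lambda(t)$ be the gamma L\'evy process, $\E e^{-z\Lambda(t)}=(1+z)^{-t}$. Let $\Lambda=1$ and $t\to\infty$. The r.v. $\Lambda(t)/t$ has mean $1$ and variance $1/t$, so $\varepsilon_t(t)\le C/t$ by Lemma 5. Since $\sqrt t\log(\Lambda(t)/t)$ is asymptotically standard normal, $\Prob(|Y|>t^{-1/2})\ge c$ uniformly in $d$. Hence $\inf_d\varepsilon_t(d)\asymp1/t$. In contrast, the last term of (\ref{old}) with $z_t(x)=z$ is at least $ze^{-2z}\E|Y|\ge cze^{-2z}t^{-1/2}$.

Now take $\tau=0$ and $\bar F(y)=\min\{1,\exp(e^{-y})-1\}$. Then
$$
\Prob(M(t)<\log t+x)=\max\{2^{-t},H_0(x)\},
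$$
so $\Delta_t\le2^{-t}$. The errors due to the observations and to the leading process cancel almost completely.

\medskip

Thus no general lower bound for $\Delta_t$ by the sum of the two errors is possible. However, the cancellation does not survive multiplication of the intensity by constants close to one. Let $M_\theta(t)$ be the max-compound Cox process led by $\theta\Lambda(t)$. Fix $\theta_0>1$ and put
$$
\Gamma_t=\inf_{a,b}\ \sup_{1\le\theta\le\theta_0}\ \sup_x\big|\Prob(M_\theta(t)<a+bx)-\E H_\tau^{\theta\Lambda}(x)\big|.
$$
From now on the constants may also depend on $\theta_0$.

\head{Theorem 2} {\it Assume {\rm(R)}. For every $F$, every leading process and every $t>0$,
$$
c\inf_{d>0}\big[D(d)+\varepsilon_t(d)\big]\le\Gamma_t\le\theta_0\inf_{d>0}\big[D(d)+\varepsilon_t(d)\big].
$$
Consequently, under the assumptions of Theorem {\rm1(ii)},
$$
\Gamma_t\asymp\inf_{d>0}\Big[\sup_{s>0}\omega(s)\delta(sd)+\sup_{z\ge0}\big|\E e^{-z\Lambda(t)/d}-\E e^{-z\Lambda}\big|\Big],
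$$
with constants depending only on $\tau$, $\theta_0$ and the law of $\Lambda$.}

\head{Proof} Since $\psi$ decreases, $|\varphi(\theta z_1)-\varphi(\theta z_2)|\le\theta|\varphi(z_1)-\varphi(z_2)|$ for $\theta\ge1$. Together with the triangle inequality this gives the upper bound.

For the lower bound put $\eta=2\Gamma_t$. This number is positive, because $\Gamma_t\ge\Prob(N(t)=0)$. We may assume that $\eta$ is smaller than any given constant, since $D+\varepsilon_t\le2$. Put $\Phi(y)=\E e^{-y\Lambda(t)}$. There are $a$ and $b>0$ such that the nondecreasing function $\zeta(u)=\bar F(a+bQ(u))$ satisfies
\begin{equation}\label{fe}
|\Phi(\theta\zeta(u))-\varphi(\theta Z(u))|\le\eta,\qquad u\in\R,\quad 1\le\theta\le\theta_0 .
\end{equation}
We show that this forces $\zeta$ to be nearly proportional to $Z$.

Put $h=\min\{1,(\log\theta_0)/(2k)\}$, with $k$ as in Lemma 2. Let $u$ be such that $\gamma=25\eta e^{|u|}\le h$. Then
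$$
p(u)-p(u+\gamma)\ge\gamma e^{-|u|-1}/4>2\eta .
$$
Take $v\in[u-h,u]$, and put $\theta=Z(u)/Z(v)$ and $\sigma=Z(u+\gamma)/Z(u)$. As $\ell\le k$, the numbers $\theta$, $\sigma$ and $\theta\sigma$ belong to $[1,\theta_0]$. Let each of $y,y'$ be either $\zeta(u)$ or $\theta\zeta(v)$. By (\ref{fe}),
$$
\Phi(y)\ge p(u)-\eta>p(u+\gamma)+\eta\ge\Phi(\sigma y'),
$$
and so $y<\sigma y'$. Hence $\zeta(u)$ and $\zeta(v)$ are positive, and $L=\log(\zeta/Z)$ satisfies
$$
|L(u)-L(v)|\le\log\sigma\le C\eta e^{|u|}\ell(u).
$$
Pass from $0$ to $u$ in steps of length $h$, the last one possibly shorter, and add these estimates. By (\ref{ell}) the sum is at most a constant times $\eta e^{|u|}\ell(u)$. With $d=e^{-L(0)}$ we obtain
$$
|\log(d\zeta(u))-\log Z(u)|\le C\eta e^{|u|}\ell(u)\qquad\text{whenever }\eta e^{|u|}\le c .
$$
By Lemma 2, $|\log Z(u\pm y)-\log Z(u)|\ge cy\ell(u)$ for $0\le y\le1$. Therefore, after decreasing $c$, we have $|Z^{-1}(d\zeta(u))-u|\le C\eta e^{|u|}$ whenever $\eta e^{|u|}\le c$. Lemma 4 now gives
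\begin{equation}\label{marks}
\sup_u|\varphi(d\zeta(u))-p(u)|\le C_6\eta .
\end{equation}
By (\ref{supu}), $D(d)\le C_6\eta$.

It remains to estimate $\varepsilon_t(d)=\sup_z|\Phi(z/d)-\varphi(z)|$. Fix $z>0$. If $\varphi(z)+2C_6\eta<1$, choose $u$ with $p(u)=\varphi(z)+2C_6\eta$. By (\ref{marks}), $\varphi(d\zeta(u))>\varphi(z)$, so $\zeta(u)<z/d$. Then (\ref{fe}) with $\theta=1$ gives
$$
\Phi(z/d)\le\Phi(\zeta(u))\le\varphi(z)+(2C_6+1)\eta .
$$
If $\varphi(z)+2C_6\eta\ge1$, this bound on $\Phi(z/d)$ is trivial. The bound from below is obtained in the same way from $p(u)=\varphi(z)-2C_6\eta$. Thus $D(d)+\varepsilon_t(d)\le C\eta$. The last assertion follows from Theorem 1. \qed

\medskip

In Example 2 we have $D(t)\le\Delta_t+\varepsilon_t(t)\le C/t$. So Theorem 2 gives $\Gamma_t\asymp1/t$ for every fixed $\theta_0>1$, although $\Delta_t\le2^{-t}$.

\head{Remark 3} We do not claim that (R) is necessary for (\ref{main}). Within the class (R), Theorem 1 decides whether (\ref{main}) holds in all cases except the one in which $\tau=-1$, $\E\Lambda=\infty$ and (N) fails.

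\end{document}
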